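# Input Distributions for Learning Two Layer Neural Network without Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two layer ReLU student has exactly as many neurons as its teacher, gradient descent can stop at a spurious local minimum, even for standard Gaussian input. We show that a teacher-dependent choice of the input distribution is enough to make it succeed. Our networks have no biases, and the student and the teacher share fixed output signs.

For a teacher with $n\le d-7$ linearly independent weights in $\mathbb R^d$, we construct a mixture of $n+8$ Gaussians under which plain gradient descent, from a small random initialization, converges linearly to the teacher with high probability. The time is polynomial in $d$, the norm of the teacher and the inverse of its least singular value. The mixture depends on the weights only through seven directions.

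For arbitrary $n$ and without independence, we construct a distribution that gives any prescribed accuracy in polynomial time. This needs nine input directions unused by the teacher and a quantitative condition on the signs of its values.

**Key words:** Optimization, Input distribution, Neural Network, Global convergence

# Chapter 1. Introduction

A basic test for a theory of neural network optimization is whether gradient descent can recover a teacher network using a student of the same size. Park [7], following the analysis of a convolutional filter by Du et al. [4], asked how the answer depends on the input distribution. That work gives a convergence rate for $n$ ReLU neurons with average pooling, in terms of second moment matrices of activation regions. It assumes an initialization close to the teacher, and an inequality between these matrices that is not verified for a concrete distribution. It leaves open whether any input distribution makes the same algorithm succeed from a random start.

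The known results suggest that this is difficult. A single neuron is well understood; see Yehudai and Shamir [11]. Li et al. [5] recently classified the stationary points for two neurons. But Safran and Shamir [8] proved that standard Gaussian input has spurious local minima for orthonormal teachers with $6\le n\le20$, and observed that gradient descent often reaches them. Positive results for many neurons change the learner. Zhong et al. [13] and Zhang et al. [12] initialize by tensor decomposition. Zhou and Ge [14] use a wider student, weight decay and a convex intermediate stage. Zimmermann et al. [15] treat planar features by adding a skip connection.

Shamir [9] showed that a simple target can be hard to learn under a bad input distribution. In the opposite direction, Daniely and Malach [2] learned parities from a target-dependent distribution. Medvedev et al. [6] asked whether every network can be learned by standard gradient descent from some target-dependent training distribution. They proved this for a specially constructed student, following Abbe and Sandon [1]. The idea of choosing the distribution to help the optimizer comes from these works.

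In this paper, we keep the network, the loss and the update of [7], and also allow negative output signs. The student has exactly $n$ neurons and a Gaussian initialization of inverse polynomial size. All labels are the true outputs of the teacher, and the distribution does not change during training. We prove two results.

- If the teacher has $n\le d-7$ linearly independent weights, a teacher-dependent Gaussian mixture gives convergence to the teacher at a linear rate. The time is polynomial for polynomially bounded and polynomially conditioned weights. The conclusion holds on a neighborhood of this mixture, so it also covers finite training sets and mini-batches of polynomial size.
- For arbitrary $n$, a teacher-dependent distribution gives any prescribed accuracy in polynomial time, provided nine input directions are unused and the sign condition (3.1) holds.

To our knowledge, these are the first polynomial time guarantees, under any input distribution, that gradient descent from random initialization recovers a general full rank teacher in this model with no extra neurons. The exponents are large and have not been optimized.

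The main difficulty is that $n$ exchangeable students must be matched bijectively with $n$ teachers. Our distribution moves the students slowly as one group. The group touches $n$ small clusters of inputs in turn. Each cluster captures the first student that reaches it, and this capture reverses the motion of the group before a second student arrives.

**Chapter 2** gives the construction and the result for independent weights. **Chapter 3** treats arbitrary $n$. **Chapter 4** concludes, and the longer proofs are in the **Appendix**.

# Chapter 2. In case of independent weights

Let $\sigma(x)=\max(x,0)$, and fix signs $s_1,\dots,s_n\in\{\pm1\}$. For $W=(w_1,\dots,w_n)\in\mathbb R^{d\times n}$, put
$$f(W,z)=\sum_{j=1}^n s_j\sigma(w_j^\top z),\qquad e(z)=f(W^*,z)-f(W,z),$$
where $W^*$ is the teacher. Average pooling is the case $s_j=1$, since the factor $1/n$ only rescales the learning rate. Negating all signs does not change the loss $\frac12\mathbb E\,e(z)^2$, so we assume that some $s_j$ is $+1$. Gradient descent is
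$$w_j^{t+1}=w_j^t+\eta\, s_j\,\mathbb E_{z\sim\mathcal D_t}\big[e(z)\,\mathbb I\{z^\top w_j^t>0\}\,z\big].\tag{2.1}$$
The main case is a fixed distribution $\mathcal D_t=\mathcal D$. We also use (2.1) for finite measures, with integrals in place of expectations.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A *relabelling* is a permutation of the students that preserves their signs. Throughout, $K\ge\max(n,d,K_0)$ for a sufficiently large absolute constant $K_0$, and $C=120$.

The region matrices of [4, 7] give a natural distance between input distributions.

**Definition 2.1.** Let
$$\mathbf R_{v,w}(\mathcal D)=\mathbb E_{\mathcal D}\big[zz^\top\mathbb I\{v^\top z>0,\ w^\top z>0\}\big],\qquad \operatorname{dist}(\mathcal D,\mathcal D')=\sup_{v,w}\|\mathbf R_{v,w}(\mathcal D)-\mathbf R_{v,w}(\mathcal D')\|.$$

**Lemma 2.2.** *The gradients at $W$ under $\mathcal D$ and $\mathcal D'$ differ by at most $n\operatorname{dist}(\mathcal D,\mathcal D')\,|W-W^*|$.*

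*Proof.* Put $v_l(\tau)=w_l^*+\tau(w_l-w_l^*)$. Integrating the derivative of $\sigma(v_l(\tau)^\top z)$ shows that the $j$th block of the gradient is
$$\sum_l s_js_l\int_0^1\mathbf R_{w_j,v_l(\tau)}\,d\tau\,(w_l-w_l^*).$$
Subtract the two expressions and apply the Cauchy–Schwarz inequality. □

**Theorem 2.3.** *Assume that $n\le d-7$, that $|w_i^*|\le K$ for all $i$, and that the least singular value of $W^*$ is at least $1/K$. Let $0<\alpha\le K^{-C}$. There is a mixture $\mathcal D$ of $n+8$ nondegenerate spherical Gaussians, with means in a seven dimensional subspace, with the following property.*

*Draw $w_j^0\sim N(0,\alpha^2I_d)$ independently. With probability at least $1-1/K$, for every $0<\eta\le\alpha^C$ and every sequence with $\operatorname{dist}(\mathcal D_t,\mathcal D)\le\alpha^C$, the iterates satisfy, after a relabelling,*
$$|W^t-W^*|\le\exp(-\alpha^C\eta t)\qquad\text{whenever }\eta t\ge\alpha^{-C}.$$

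For $\alpha=K^{-C}$ and $\eta=\alpha^C$, the number of steps is polynomial in $K$ and logarithmic in the inverse error.

We now construct the distribution. Fix $M\ge K^{100}$ and set
$$\gamma=K^{-5},\quad \nu=K^{-10},\quad \rho=K^{-25},\quad \xi=K^{-40},\quad \Lambda=K^{50},$$
$$\kappa=M^{-3},\quad \varepsilon=M^{-12},\quad r_1=M^{-2},\quad 0\le r_0\le M^{-18}.$$
Let $U=(u_1,\dots,u_7)$ be an orthonormal frame. We name the coordinates of a weight in this frame by
$$U^\top w=(a,c,y),\qquad a,c\in\mathbb R,\quad y=(p,q)\in\mathbb R^2\times\mathbb R^3.$$
For $1\le k\le n$, put
$$Q_k=\Big(\cos\frac{\pi k}{2n},\sin\frac{\pi k}{2n}\Big),\qquad m_k=n-k+1,\qquad T_k=s_k(m_kQ_k-m_{k+1}Q_{k+1}),$$
where the last term is zero for $k=n$. Then
$$|Q_k^\top Q_l|\le1-K^{-2}\ \ (k\ne l),\qquad |T_k|\le2n,\qquad \sum_{l\ge k}s_lT_l=m_kQ_k.\tag{2.2}$$

**Definition 2.4.** A teacher is *marked* if, for all $i$, we have $|w_i^*|\le M$ and
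$$U^\top w_i^*=S_i:=(s_i\Lambda,\ \Lambda,\ y_i^*),\qquad y_i^*=(T_i,1,i,i^2).$$

Define $b_k\in\mathbb R^5$ as follows. Its $p$ part is $s_kQ_k$. Its $q$ part is the coefficient vector of the following polynomial in $l$:
$$1-\gamma+\rho-s_kQ_k^\top T_k-5n(l-k)^2.$$
Thus $1\le|b_k|\le K^4$. Let $z_k$ be the vector such that
$$z_k^\top w=b_k^\top y-(1-\gamma)c/\Lambda .$$
For a marked teacher, $z_k^\top w_l^*=\rho+s_kQ_k^\top(T_l-T_k)-5n(l-k)^2$. Hence
$$z_k^\top w_k^*=\rho,\qquad z_k^\top w_l^*\le-\tfrac12\quad(l\ne k).\tag{2.3}$$

**Definition 2.5.** Let $g$ be a standard Gaussian vector in $\mathbb R^d$ conditioned on $|g|\le M^{1/10}$. Its covariance is $\theta I$ with $\frac12\le\theta\le1$. A *component* with centre $\bar z$, radius $r$ and mass $\omega$ is $\omega$ times the law of $\bar z+rg$. The measure $\mu$ is the sum of the following $n+8$ components.

| Family | Centres | Radius | Mass of each |
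|---|---|---|---|
| push | $su_1\pm\nu u_2$, for $s=\pm1$ | $r_0$ | $1/\Lambda$ if some $s_i=s$, otherwise $1$ |
| trap | $z_1,\dots,z_n$ | $r_1$ | $\kappa$ |
| conveyor | $u_2\pm u_3,\ u_2\pm u_4$ | $r_0$ | $\varepsilon/2$ |

The three families act at different speeds. The push brings every student near $(a,c)=(s_j\Lambda,\Lambda)$, where it is inactive on all traps. Suppose that teachers $1,\dots,k-1$ have been learned. By (2.2), the conveyor moves the $p$ coordinate of every remaining student toward $s_jQ_k$. The small initial differences persist, so one student reaches trap $k$ first. By (2.3), this trap is a linear regression problem with solution $w_k^*$. It is solved while the other students hardly move, and their target then changes to $s_jQ_{k+1}$.

Call an initialization *good* if, for all $k$, all $j$ and all $l\ne j$,
$$|w_j^0|\le K^{-14},\qquad |c_j^0|\ge K^{-20},\qquad |b_k^\top(y_j^0-y_l^0)|\ge K^{-20}.\tag{2.4}$$
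Independent $N(0,K^{-30}I)$ weights fail to be good with probability at most
$$ne^{-K}+(n+n^3)K^{-5}\le 1/(2K).$$

**Theorem 2.6.** *Suppose that the teacher is marked, the initialization is good, $0<\eta\le M^{-3}$, and the measures used in (2.1) are within distance $M^{-18}$ of $\mu$. Then, after a relabelling,*
$$|W^t-W^*|\le\exp\big(-M^{-8}(\eta t-M^{13})\big)\qquad\text{whenever }\eta t\ge M^{13}.$$

*Proof.* See Section 5.1. □

It remains to show that an independent teacher is marked in a suitable frame, after rescaling.

*Proof of Theorem 2.3.* Put $\delta=\alpha K^{15}$ and $M=K/\delta$, so that $K^{100}\le M\le1/\alpha$. Let $S=(S_1,\dots,S_n)$ and
$$Y=W^*(W^{*\top}W^*)^{-1}S^\top .$$
Then $\|Y\|\le K^{52}$. Since $n\le d-7$, there is an orthonormal frame $O\in\mathbb R^{d\times7}$ perpendicular to the teacher. Define
$$U=\delta Y+O\,(I-\delta^2Y^\top Y)^{1/2}.$$
We have $U^\top U=I$ and $U^\top W^*=\delta S$, so $W^*/\delta$ is marked. Dividing both teacher and student by $\delta$ preserves (2.1), and changes the initialization to $N(0,K^{-30}I)$.

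Take $r_0=M^{-18}$, and let $Z\in[1/\Lambda,3]$ be the total mass of $\mu$. Let $\mathcal D$ be $\mu/Z$ with the conditioning on $g$ removed. Gaussian tail bounds give $\operatorname{dist}(Z\mathcal D,\mu)\le M^{-19}$. Gradient descent on $\mathcal D_t$ with rate $\eta$ is gradient descent on $Z\mathcal D_t$ with rate $\eta/Z\le M^{-3}$, and $\operatorname{dist}(Z\mathcal D_t,\mu)\le M^{-18}$. Theorem 2.6 gives the claim. □

Given $n,K,\alpha$ and the signs, the mixture depends only on $U$. The same mixture works for all teachers with $|w_i^*|\le K$ and the same projection $U^\top W^*$. The other $n(d-7)$ coordinates are therefore learned from the labels.

**Corollary 2.7.** *Replace the success probability in Theorem 2.3 by $1-2/K$. Its conclusion then holds for full batch gradient descent on $N\ge K^{26}\alpha^{-2C}$ samples from $\mathcal D$. It also holds up to step $T$ for stochastic gradient descent with fresh batches of size at least $T^2K^{26}\alpha^{-2C}$.*

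*Proof.* Each entry of $\mathbf R_{v,w}$ is the mean of a function in a VC-subgraph class of index $O(d)$, with envelope $|z|^2$. For such a class, the expected uniform sampling error is $O\big(\sqrt{d/N}\,(\mathbb E|z|^4)^{1/2}\big)$ [10, Theorems 2.6.7 and 2.14.1]. Summing over the entries, the empirical distribution has expected distance at most $K^{12}/\sqrt N$ from $\mathcal D$. Apply Markov's inequality, together with a union bound in the case of batches. □

# Chapter 3. Generalization for arbitrary n

When the weights are dependent, there may be no input on which a given teacher neuron fires alone. The traps of Chapter 2 then do not exist. We can still reach any prescribed accuracy if a few input directions are unused.

**Theorem 3.1.** *Let $n$ be arbitrary. Assume that $|w_i^*|\le K$ for all $i$ and that $\operatorname{rank}W^*\le d-9$. Assume also that for each sign $s$ occurring among $s_1,\dots,s_n$ there is a unit vector $x_s$ with*
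$$s f(W^*,x_s)\ge1/K,\qquad s f(W^*,-x_s)\ge1/K.\tag{3.1}$$
*Let $0<\alpha\le K^{-C}$. There is a distribution $\mathcal D$ with bounded support and the following property. Run (2.1) with $\mathcal D_t=\mathcal D$, with $0<\eta\le\alpha^C$, and with independent $w_j^0\sim N(0,\alpha^2I_d)$. With probability at least $1-1/K$, after a relabelling,*
$$|W^t-W^*|\le1/K\qquad\text{whenever }\eta t\ge\alpha^{-C}.$$

*Proof.* See Section 5.2. □

The accuracy is prescribed by increasing $K$. The rank condition can always be met by appending nine coordinates on which the teacher has zero weights. No separation between neurons is assumed.

For average pooling, (3.1) holds for large $K$ unless all the weights lie on one ray. For even $k$ and $K\ge 2k$, it also holds for the alternating network
$$\sum_{i=1}^{2k}(-1)^i\sigma\big(x_1\cos(\pi i/k)+x_2\sin(\pi i/k)\big).$$
Indeed, this function is even and takes the values $\pm\tan(\pi/2k)$ on the unit circle. Networks of this kind underlie the correlational statistical query lower bound for Gaussian input in [3].

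The proof perturbs the teacher slightly in the unused directions to make it marked. It then moves each input to one of two nearby points where the true teacher gives the label of the marked teacher. The displacement has mean zero, so it cancels from the gradient as long as the activation pattern is constant. Unlike the mixture in Chapter 2, this distribution depends on all the weights.

# Chapter 4. Conclusion

For bias-free two layer networks with fixed output signs, a teacher-dependent input distribution can replace overparameterization and special initialization. With $n\le d-7$ independent weights, a Gaussian mixture gives linear convergence to the teacher from a small random start. With arbitrary $n$, nine unused directions and condition (3.1), any prescribed accuracy can be reached in polynomial time.

These results concern the trajectory. We do not claim that the loss has no spurious local minima, and our distributions use widely separated scales. It remains open whether the unused directions and the small initialization can be removed, and how little the distribution needs to know about the teacher. The proof for independent weights needs only $n$ changes of activation pattern after its initial phase. Controlling which regions are visited may therefore help with deeper networks, where [7] identifies the number of regions as the obstacle.

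# Chapter 5. Appendix

## 5.1 Proof of Theorem 2.6

*Time* means $\eta t$, and durations are rounded up to whole steps. A *force* is a contribution to the negative gradient. Its *impulse* is $\eta$ times the sum of its norms over the steps considered.

Each phase is analyzed by induction on the step. We assume the stated activation pattern and bounds at earlier steps, and verify them at the next step. One of these bounds is $|w_j|\le3M$, which follows from the description of the weights in each phase.

Under this bound, the total force of each family is at most $M^{1.2}$ times its largest mass. In particular, one step moves $W$ by at most $1/M$. Also $|w_j^\top(z-\bar z)|\le\xi/4$ on every component. We say that student $j$ is *on* for a component if $w_j^\top\bar z\ge\xi$, and *off* if $w_j^\top\bar z\le-\xi$. In either case its activation is constant on that component.

We call the following forces *stray*:

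1. The error caused by using a measure other than $\mu$.
2. The error caused by replacing $z$ with $\bar z$, outside the indicators, in push and conveyor components.
3. The trap and conveyor forces before time $K^{71}$.
4. The conveyor force during the $n$ transfer phases below, each of duration $M^9$.

The first two have norm at most $M^{-16}$, by Lemma 2.2 and the bound on $r_0$. The last two have impulse at most $2K^{71}M^{-1.8}$ and $2nM^{-1.8}$. Hence **the total stray impulse up to time $M^{13}$ is at most $1/M$.**

We use an elementary fact. Suppose that $x^{t+1}=(I-\eta H)x^t+\eta v^t$ with $0\preceq\eta H\preceq I$. Then $x^t$ differs from the unforced solution by at most the impulse of $v$. If every $v^t$ is perpendicular to $\ker H$ and the nonzero eigenvalues are at least $M^{-8}$, the difference is also at most $M^8\sup_t|v^t|$.

### Step 1. Sorting the signs, up to time $K$

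Call a push component with centre $su_1\pm\nu u_2$ *labelled* if some $s_i=s$. For an unlabelled component, we have $s=-1$, all the signs $s_i$ are positive, and the label is zero.

Suppose that $|a_j|,|c_j|\le10K^2$ for all $j$. On a labelled component, $se(z)\in[\Lambda/2,2n\Lambda]$. On an unlabelled component, $se(z)=f(W,z)\ge0$. Thus, apart from stray forces, each push component exerts on student $j$ a nonnegative multiple of $s_j(u_1\pm\nu u_2)$. Let $A_j$ be $\eta$ times the sum of these multiples so far. Then
$$|s_ja_j-s_ja_j^0-A_j|\le\xi,\qquad |c_j-c_j^0|\le\nu A_j+\xi.\tag{5.1}$$
If there are unlabelled components, (5.1) gives $-a_j+\nu|c_j|\le1/2$, so $f(W,z)\le n$ on them. In all cases $A_j$ grows at rate at most $8n$. This confirms the assumed bounds up to time $K$.

Next we claim that
$$|a_j|+\nu|c_j|\ge K^{-30}/2.\tag{5.2}$$
If $A_j\le2K^{-14}$, then (2.4) and (5.1) give $|c_j|\ge K^{-20}/2$. Otherwise $s_ja_j\ge K^{-14}-\xi$. This proves (5.2).

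The left side of (5.2) is the largest value of $w_j^\top\bar z$ over the push centres. So student $j$ is on for some push component. Whenever it is on for a labelled one, $A_j$ grows at rate at least $1/2$. This is always so if both signs occur.

If all signs are positive, put $B_j=-a_j^0-A_j$, which is nonincreasing. While $B_j\ge K^{-31}$, student $j$ is on for an unlabelled component on which $f(W,z)\ge B_j-2\xi$. Then $B_j$ decreases at rate at least $B_j/2$, so this lasts for time $O(\log K)$. Afterwards $a_j\ge-2K^{-31}$, and (5.2) gives $a_j+\nu|c_j|\ge\xi$. The student is then on for a labelled component.

At time $K$ we therefore have
$$2\le s_ja_j\le10K^2,\qquad |c_j|\le1 .$$

### Step 2. Switching off the traps, up to time $K^{71}$

While $s_ja_j-\nu|c_j|\ge\xi$ for all $j$, each student is on for the push components of its own sign and off for the others. The push forces on $a_j$ and $c_j$ are then
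$$-\frac2\Lambda\sum_{l:s_l=s_j}(a_l-s_l\Lambda),\qquad -\frac{2\nu^2}\Lambda\sum_{l:s_l=s_j}(c_l-\Lambda).\tag{5.3}$$
Without stray forces, $t$ further steps add $(\Lambda+O(K^2))(1-\lambda_1^t)$ to $s_ja_j$ and $(\Lambda+O(1))(1-\lambda_2^t)$ to $c_j$. Here
$$0\le\lambda_1\le\lambda_2\le1-2\eta K^{-70}.$$
Hence the activation pattern persists. At time $K^{71}$,
$$|a_j-s_j\Lambda|+|c_j-\Lambda|\le K^3,$$
and the sums in (5.3) are at most $K^{-60}$ in absolute value. All other coordinates have moved only by stray forces.

### Step 3. The induction on the number of learned neurons

There are now $n$ stages. Each consists of an approach phase and a transfer phase. In every stage we will verify
$$|a_j-s_j\Lambda|,\ |c_j-\Lambda|,\ |p_j|\le K^5\qquad\text{for all }j.\tag{5.4}$$
This keeps (5.3) valid and keeps every student on for all conveyor components. The conveyor forces on $p_j$ and $c_j$ are then
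$$-\varepsilon s_j\sum_ls_l(p_l-T_l),\qquad -2\varepsilon s_j\sum_ls_l(c_l-\Lambda).\tag{5.5}$$

Write $\Delta_j=w_j-w_j^*$. Let $X_k$ consist of all coordinates of $\Delta_j$ for $j\le k$, and the $(a,c)$ coordinates of $\Delta_j$ for $j>k$. Let $H_k$ be the Hessian of the quadratic form
$$\frac1\Lambda\sum_{s=\pm1}\Big[\Big(\sum_{s_j=s}(a_j-s\Lambda)\Big)^2+\nu^2\Big(\sum_{s_j=s}(c_j-\Lambda)\Big)^2\Big]+\frac\kappa2\sum_{j\le k}\Big[(z_j^\top\Delta_j)^2+\theta r_1^2|\Delta_j|^2\Big]$$
in $X_k$. Suppose that, for each $j\le k$, student $j$ is on for trap $j$ and all others are off. By (2.3) and (5.3), the push and these $k$ traps then exert the force $-H_kX_k$.

The kernel of $H_k$ consists of the vectors for which $\Delta_1,\dots,\Delta_k$ and the four displayed sums vanish. A vector perpendicular to the kernel has its remaining $(a,c)$ coordinates constant within each sign. Its squared norm is therefore at most $O(n)$ times the sum of $\sum_{j\le k}|\Delta_j|^2$ and the four squared sums. So the nonzero eigenvalues are at least $\kappa r_1^2/O(n)\ge M^{-8}$. The conveyor force (5.5), restricted to the coordinates of $X_k$, is perpendicular to the kernel.

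Define $h\in\mathbb R^2$ to be zero at time $K^{71}$ and constant during transfer phases. During approach phases, update it by
$$h\leftarrow h-\eta\varepsilon\sum_ls_l(p_l-T_l).\tag{5.6}$$
Put
$$N_{jl}=s_js_lQ_l^\top h-(1-\gamma)+b_l^\top y_j^0 .$$
Note that $|b_l^\top y_j^0|\le K^{-10}$. We claim that the following hold at the start of stage $k$, after a relabelling.

- **(A)** $|h|\le1+\gamma$, and $N_{jl}\le-K^{-20}/2$ for all $j\ge k$ and all $l$.
- **(B)** For $j\ge k$, the coordinates of $w_j$ other than $(a,c)$ have changed only through stray forces and the addition of $s_jh$ to $p_j$.
- **(C)** $|X_{k-1}|\le K^4+k$, and its part perpendicular to $\ker H_{k-1}$ has norm at most $1/\Lambda$.

Step 2 gives these statements for $k=1$.

### Step 4. The approach phase of stage $k$

Among the students $j\ge k$ with $s_j=s_k$, choose the one with the largest $b_k^\top y_j^0$, and relabel it as $k$. The phase ends at the first step where $z_k^\top w_k\ge\rho/2$.

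The activation pattern to be verified is as follows. Student $l$ is on for trap $l$ when $l<k$. Every other pair of a student and a trap is off, except possibly $(k,k)$.

**The force of trap $k$.** Before the phase ends, $s_ke(z)>0$ on this trap. Its force on student $k$ is therefore $\varphi_t(z_k+v_t)$, where $\varphi_t\ge0$ and $|v_t|\le M^{-1.9}$. Let $J=\eta\sum_t\varphi_t$, summed over the phase so far. We assume $J\le2\rho$ and will prove $J\le\rho$. One step increases $J$ by less than $\rho$, so this closes the induction.

**The learned students.** Apply the elementary fact to $X_{k-1}$. The conveyor changes it by at most $M^8M^{-10.8}$. The stray forces change it by at most $1/M$. The $(a,c)$ part of the force of trap $k$ has impulse at most $1/\Lambda$. Therefore
$$|X_{k-1}|\le K^4+k+\tfrac12,\qquad |\Delta_l|\le3/\Lambda\quad(l<k).\tag{5.7}$$
By (2.3), the students $l<k$ have the stated pattern.

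**The remaining students.** Statement (B) persists for $j>k$. It persists for $j=k$ with the additional displacement from trap $k$. Together with (5.7), this gives
$$|z_l^\top w_j-N_{jl}|\le\xi\quad(j>k),\qquad |z_l^\top w_k-N_{kl}-Jb_l^\top b_k|\le\xi.\tag{5.8}$$
By (2.2), (2.4) and (5.7),
$$\Big|\sum_ls_l(p_l-T_l)-m_k(h-Q_k)\Big|\le2nK^{-14}+3\rho\le\gamma/4 .$$
So (5.6) is a convex combination,
$$h\leftarrow(1-\eta\varepsilon m_k)h+\eta\varepsilon m_k\widetilde Q_t,\qquad |\widetilde Q_t-Q_k|\le\gamma/4.\tag{5.9}$$
In particular, $|h|\le1+\gamma$ persists, and so does (5.4).

If $l\ne k$, or if $l=k$ and $s_j\ne s_k$, substituting $\widetilde Q_t$ for $h$ gives $N_{jl}\le-K^{-2}/2$. For these pairs, the bound in (A) persists by convexity.

Up to and including the last step of the phase, $z_k^\top w_k\le\rho/2+\xi$. Since $J\ge0$, (5.8) gives $N_{kk}\le\rho$. For $j>k$ with $s_j=s_k$, the separation in (2.4) now gives
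$$N_{jk}\le N_{kk}-K^{-20}\le-K^{-20}/2 .$$
Thus (A) holds for all $j>k$, and these students are off for all traps.

**The arrival of student $k$.** The bound $N_{kk}\le\rho$ implies $Q_k^\top h\le1-\gamma/2$. By (5.9), $Q_k^\top h$ increases at rate at least $\varepsilon\gamma/4$. The phase therefore ends within time $12/(\varepsilon\gamma)$.

Until $z_k^\top w_k$ first exceeds $-\xi$, we have $J=0$. During that period student $k$ is off for the other traps, by the bound on $N_{kl}$. From then on $N_{kk}\ge-2\xi$, because $N_{kk}$ is increasing. Hence (5.8) gives
$$J\le J|b_k|^2\le\rho/2+4\xi\le\rho .$$
In this second period $Q_k^\top h\ge1-2\gamma$, so $|h-Q_k|^2\le7\gamma$. By (2.2) and (5.8), for $l\ne k$,
$$z_l^\top w_k\le-K^{-2}+\sqrt{7\gamma}+2\gamma+\rho K^8+\xi\le-K^{-2}/2.\tag{5.10}$$
This verifies the whole pattern.

### Step 5. The transfer phase of stage $k$

This phase lasts for time $M^9$, and we count its steps from $t=0$. The pattern to be verified is that student $l$ is on for trap $l$ when $l\le k$, and that all other pairs of a student and a trap are off. Under this pattern,
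$$X_k\leftarrow(I-\eta H_k)X_k$$
up to stray forces.

Put $x_l=b_l^\top(y_l-y_l^*)$. At the start, $|x_l|\le\rho/2+\xi$ for every $l\le k$, by (5.7) and the stopping rule.

Let $D$ be the projection of the initial $\Delta_k$ onto the vectors with $a=c=0$ and $b_k^\top y=0$. Placed in the $k$th block, $D$ is an eigenvector of $H_k$ with eigenvalue $\kappa\theta r_1^2$. Set $\lambda=1-\eta\kappa\theta r_1^2$. The initial $X_k-D$ consists of $X_{k-1}$ and a vector of norm at most $\rho$. Thus
$$|X_k-\lambda^tD|\le K^4+k+\tfrac12+\rho+1/M.\tag{5.11}$$
Since $D$ has no $(a,c)$ part, this proves the bounds on $a_j$ and $c_j$ in (5.4). In particular, $|z_l^\top\Delta_l-x_l|\le\xi$. Since $|D|\le M+3$, it also gives $|w_l|\le3M$ for $l\le k$.

For $l\le k$, up to stray forces,
$$y_l\leftarrow y_l-\eta\kappa\big[(z_l^\top\Delta_l)b_l+\theta r_1^2(y_l-y_l^*)\big].$$
Taking the inner product with $b_l$, the new $x_l$ is a convex combination of the old $x_l$ and a number in $[-\xi,\xi]$. Including stray forces, we get $|x_l|\le\rho/2+2\xi$ throughout. Hence $z_l^\top w_l\ge\rho/3$, and student $l$ stays on for its own trap.

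The part of $y_l-y_l^*$ perpendicular to $b_l$ is multiplied by $\lambda$ at each step, up to stray forces. So $y_l$ stays within $2\rho$ of the segment from its initial value to $y_l^*$. This proves the bound on $p_l$ in (5.4).

For $i\ne l$, the affine function $b_i^\top y-(1-\gamma)$ is at most $-K^{-2}/3$ at both ends of this segment, by (2.3), (5.7) and (5.10). Since $2\rho K^4+2\xi<K^{-2}/3$, student $l$ stays off for trap $i$.

For $j>k$, the vector $y_j$ moves only by stray forces, and $h$ is constant. So (A), (B) and the first part of (5.8) persist. These students stay off for all traps, and the pattern is verified.

At the end of the phase, the part of $X_k$ perpendicular to $\ker H_k$ has norm at most $3Me^{-M}+1/M\le1/\Lambda$. Also $|\lambda^tD|\le1/M$, so (5.11) gives $|X_k|\le K^4+k+1$. Statements (A), (B) and (C) now hold for $k+1$.

### Step 6. Linear convergence

All the stages end before time $M^{13}$. Since $H_n$ has no kernel, we then have $|W-W^*|\le1/\Lambda$.

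In this ball, each student has the activation pattern of its teacher on the whole support of $\mu$. The loss under $\mu$ is therefore exactly quadratic in $W-W^*$. The traps bound its Hessian below by $\kappa\theta r_1^2I\succeq\frac12M^{-7}I$, and the Hessian has norm at most $1/\eta$. By Lemma 2.2,
$$|W^{t+1}-W^*|\le\big(1-\tfrac12\eta M^{-7}+\eta nM^{-18}\big)|W^t-W^*|\le(1-\eta M^{-8})|W^t-W^*| .$$
The iterates remain in the ball, and the theorem follows. □

## 5.2 Proof of Theorem 3.1

**A nearby marked teacher.** By projecting and normalizing, we may assume that each $x_s$ lies in the span of the teacher. Choose orthonormal vectors $u_1,\dots,u_7,o_+,o_-$ perpendicular to this span. For the signs $s$ that occur, put
$$v_s=o_s+K^{-3}x_s,\qquad E=\{v_s\}^\perp .$$
With $\delta=\alpha K^{15}$, define
$$\widetilde w_i=w_i^*-K^{-3}\sum_s(x_s^\top w_i^*)\,o_s+\delta\,US_i .$$
Then $\widetilde w_i\in E$, the frame $U$ lies in $E$, and $|\widetilde W-W^*|\le1/(2K)$.

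Divide all weights by $\delta$, keeping the notation. Set $M=2K/\delta$, so that $K^{105}\le M\le1/\alpha$. Now $\widetilde W$ is a marked teacher in $E$. Let $\mu$ be the measure of Definition 2.5 on $E$, with $r_0=0$. Write $f^*=f(W^*,\cdot)$ and $\widetilde f=f(\widetilde W,\cdot)$. Assumption (3.1) becomes
$$sf^*(\pm v_s)\ge MK^{-5}/2.\tag{5.12}$$

**The distribution.** All the centres are perpendicular to the true teacher. Thus $f^*=0$ on the push and conveyor components, and $|f^*|\le\xi$ on the traps. On the support of $\mu$ we have $|\widetilde f|\le K^{52}$, and on trap $k$ we have $s_k\widetilde f\ge\rho/2$.

For $z$ in this support, we define a random displacement $\zeta$. If $\widetilde f(z)=f^*(z)$, put $\zeta=0$. Otherwise, let $s$ be the sign of $\widetilde f(z)-f^*(z)$. This sign occurs among the $s_i$, because $\widetilde f\ge f^*$ on the support when all signs are positive.

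The continuous function $\tau\mapsto sf^*(z+\tau v_s)$ is below $s\widetilde f(z)$ at $\tau=0$. By (5.12), it is at least $|\tau|MK^{-5}/2-\xi$. Hence it equals $s\widetilde f(z)$ at points $\tau_-<0<\tau_+$ with $|\tau_\pm|\le K^{58}/M$. Take the roots nearest to zero on each side. Let $\zeta$ be $\tau_-v_s$ or $\tau_+v_s$, with the probabilities that make its mean zero. In all cases,
$$\zeta\in E^\perp,\qquad |\zeta|\le K^{-46},\qquad \mathbb E[\zeta\mid z]=0,\qquad f^*(z+\zeta)=\widetilde f(z).\tag{5.13}$$
Let $\mathcal D$ be the law of $z+\zeta$ for $z\sim\mu/Z$, where $Z$ is the mass of $\mu$. As before, we absorb $Z$ into the learning rate.

**The dynamics.** Decompose $w_j=w_j'+\beta_j$ with $w_j'\in E$ and $\beta_j\in E^\perp$. With probability at least $1-1/K$, the initial $W'$ is good and the initial $\beta=(\beta_j)$ has norm at most $K^{-13}$. We show by induction that $|\beta|\le1$, and that the analysis of Section 5.1 applies to $W'$ with teacher $\widetilde W$.

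If $|\beta|\le1$, the displacement changes each preactivation by at most $K^{-46}<\xi/4$. So the words *on* and *off*, applied to $w_j'$, still imply constant activation.

Consider a component on which every student is on or off. Its residual is the residual of $W'$ against $\widetilde W$ at $z$, minus
$$\sum_{l\text{ on}}s_l\,\beta_l^\top\zeta .$$
By (5.13), the cross terms in the gradient vanish. The force on $W'$ is exactly the force used in Section 5.1. The force on $\beta$ is $-G\beta$ for a positive semidefinite matrix $G$. The sum of these matrices has norm less than $1/\eta$, so these forces do not increase $|\beta|$.

Section 5.1 allows a student to be neither on nor off in only three situations.

1. *Traps and conveyor before time $K^{71}$.* The bound on their impulse is unchanged, and it also covers their action on $\beta$.
2. *Push components in Step 1.* On unlabelled components, $\zeta=0$. On labelled components, the residual changes by at most $nK^{-46}$ and still satisfies $se\in[\Lambda/2,2n\Lambda]$. This is all that Step 1 uses. The impulse on $\beta_j$ is at most $K^{-46}A_j\le10K^{-44}$.
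3. *Trap $k$ in its approach phase.* We still have $s_ke>0$. The force on $w_k'$ therefore has the form $\varphi_t(z_k+v_t)$ used in Step 4, and it vanishes when student $k$ is off. The impulse on $\beta_k$ is at most $K^{-46}J\le K^{-46}$.

These impulses on $\beta$ sum to less than $1/2$, which closes the induction. In Step 6 all activations are constant, so $|\beta|\le1$ holds for all later times as well.

Theorem 2.6 now gives $|W'-\widetilde W|\le1$ whenever $\eta t\ge\alpha^{-C}$. In the original scale,
$$|W^t-W^*|\le2\delta+\frac1{2K}\le\frac1K .\qquad\square$$
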